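# Sharp residual rates for a preconditioned algorithm with optimal step size for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Shi, Ling and Chen proved weak convergence of a preconditioned projection algorithm with "optimal" step size for the consistent split equality problem $x\in C,\ y\in Q,\ Ax=By$. We study the worst-case decay of its residual for any fixed bounded, self-adjoint, coercive preconditioner. If $U=[A,-B]$ has rank one, the residual converges R-linearly for all closed convex sets, with no error bound. The worst asymptotic factor is exactly
$$\max\Big\{\frac{2}{1+\sqrt{1+4\gamma}},\ 1-\gamma(1-\mu^2),\ \gamma-1\Big\},$$
where $\gamma$ is the relaxation factor and $\mu$ is the line-search tolerance. For each rank at least two, we construct a single problem on which, for every such preconditioner and all parameters, the residual has order $n^{-1/2}(\ln n)^{-3}$ from a nonempty open set of starting points. Thus the exponent in the general $o(n^{-1/2})$ bound for the best residual cannot be improved by any fixed preconditioner.

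*2020 Mathematics Subject Classification.* 47J25, 65J15, 90C25.

*Key words and phrases.* Split equality problem, preconditioning, projection and contraction method, worst-case convergence rate.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. This paper concerns the speed of a preconditioned method for the split equality problem (SEP) of Moudafi [14]:
$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$
The choice $B=I$ gives the split feasibility problem of Censor and Elfving [8]. Writing $U(x,y)=Ax-By$, we measure the quality of $u\in C\times Q$ by its residual $\|Uu\|$.

Projection and contraction methods [13] take a short trial step and use it to choose the length of a corrective step. For split feasibility, Dong et al. [10] enlarged this length by adding a residual term, obtaining their "optimal" step. Guo et al. [12] combined that step with a preconditioner for (1.1). They proved weak convergence and reported numerical gains from preconditioning, but gave no rate.

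Several rates are known for related methods. Cai et al. [7] proved an ergodic $O(1/n)$ bound for classical projection and contraction methods. Linear convergence of CQ-type algorithms holds under bounded linear regularity [16, 17]. Without regularity, alternating projections can be sublinear even in the plane [4, 6]. Closest to our first result is the work of Arefidamghani et al. [2]. They showed that circumcentered reflections converge linearly for certain epigraphs touching a hyperplane, with a factor depending on the function. For two subspaces, the sharp factor of that method depends on the principal angles [5].

We show that the worst case of the optimal-step algorithm of [12] changes abruptly with the rank of $U$. For $\beta>0$, let $q(\beta)$ be the positive root of $\beta q^2+q=1$, and put
$$q(\beta)=\frac{2}{1+\sqrt{1+4\beta}},\qquad \Lambda(\gamma,\mu)=\max\{q(\gamma),\ 1-\gamma(1-\mu^2),\ \gamma-1\}. \tag{1.2}$$
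Then $\Lambda(\gamma,\mu)<1$ for $\gamma\in(0,2)$ and $\mu\in(0,1)$. For consistent problems and fixed bounded, self-adjoint, coercive preconditioners, we prove the following.

1. If $U$ has rank one, then $\limsup\|Uu_n\|^{1/n}\le\Lambda(\gamma,\mu)$ for all sets and starting points. For every preconditioner and all parameters, a planar example attains equality (Theorems 3.3 and 3.4).
2. In each rank at least two, one problem forces a residual of order $n^{-1/2}(\ln n)^{-3}$ for every preconditioner and all parameters. This happens on a nonempty open set of starting points, which may depend on those choices (Theorem 3.7).

To our knowledge, neither a set-independent linear rate nor a lower bound valid for all preconditioners was known for this step size. The results concern this algorithm, rather than the complexity of (1.1).

Some ingredients are classical. In rank one the method is a proximal point iteration with a step of Polyak type [15], and we use the decrease of subgradient norms along proximal steps [11]. Zigzagging of adaptive gradient steps goes back to Akaike [1], and the sensitivity of Polyak steps to leaving a ravine is discussed in [9]. Our second construction uses a ravine with a narrowing flat floor to make the zigzag stable in every metric.

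Section 2 collects the tools. Section 3 states the algorithm and proves the main results. Section 4 evaluates the sharp factor and compares the two algorithms of [12], and Section 5 concludes.

## 2. Preliminaries

**Definition 2.1.** Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$.

(i) A *preconditioner* is a bounded self-adjoint operator $G$ on $H$ such that $\langle Gu,u\rangle\ge m\|u\|^2$ for some $m>0$ and all $u$. We write $\langle u,w\rangle_G=\langle Gu,w\rangle$ and $\|u\|_G^2=\langle u,u\rangle_G$.

(ii) $P=P_S^G$ is the nearest-point map onto $S$ for $\|\cdot\|_G$. The corresponding normal cone at $p\in S$ is
$$N(p)=\{w:\langle w,r-p\rangle_G\le0\text{ for all }r\in S\}.$$

(iii) The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

**Lemma 2.2** ([3]). *Let $w\in H$ and $p,r\in S$.*

1. *$p=Pw$ if and only if $w-p\in N(p)$.*
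2. *$P$ is nonexpansive for $\|\cdot\|_G$, and $\|Pw-r\|_G^2\le\|w-r\|_G^2-\|w-Pw\|_G^2$.*

The next two lemmas yield the fast and the slow rate, respectively.

**Lemma 2.3.** *Let $\beta,R>0$. Suppose that positive numbers $\varphi_k,s_k$ satisfy $\varphi_k\le Rs_k$ for $1\le k\le n+1$, and*
$$\frac{\varphi_{k+1}}{\varphi_k}+\beta\Big(\frac{s_{k+1}}{s_k}\Big)^2\le1\qquad(1\le k\le n).$$
*Then $\varphi_{n+1}\le Rs_1q(\beta)^n$.*

*Proof.* Put $a=(\varphi_{n+1}/\varphi_1)^{1/n}$ and $b=(s_{n+1}/s_1)^{1/n}$. Averaging the inequalities and applying the arithmetic–geometric mean inequality gives $a+\beta b^2\le1$. Both $a$ and $b$ are at least $\zeta=(\varphi_{n+1}/(Rs_1))^{1/n}$. Hence $\zeta+\beta\zeta^2\le1$, so $\zeta\le q(\beta)$. □

Throughout, $h(x)=e^{-1/x}$ for $x>0$, and $h(0)=0$.

**Lemma 2.4.** *Let $k\ge0$. If $X_n>0$ and $X_n-X_{n+1}\asymp h(X_n)^2/X_n^k$, then*
$$h(X_n)\asymp n^{-1/2}(\ln n)^{-1-k/2}\qquad(n\ge2).$$

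*Proof.* The sequence decreases, and the hypothesis excludes a positive limit. It also gives $1/X_{n+1}-1/X_n\to0$. For $\Phi(X)=X^{k+2}e^{2/X}$ we have
$$-\Phi'(X)=X^ke^{2/X}\big(2-(k+2)X\big).$$
By the mean value theorem, $\Phi(X_{n+1})-\Phi(X_n)\asymp1$ for large $n$. Thus $\Phi(X_n)\asymp n$ and $X_n\sim2/\ln n$. Finally, $h(X_n)^2=X_n^{k+2}/\Phi(X_n)$. □

## 3. Main results and convergence analysis

Let $H=H_1\times H_2$ and $S=C\times Q$. We assume that $U\ne0$ and that the solution set $\Omega=S\cap\ker U$ is nonempty. Fix a preconditioner $G$ on $H$, and put
$$F=G^{-1}U^*U,\qquad L=\sup_{u\neq0}\frac{\|Uu\|^2}{\|u\|_G^2}.$$
Since $\langle Fu,w\rangle_G=\langle Uu,Uw\rangle$, the operator $F$ is self-adjoint and positive semidefinite in the $G$-inner product, with norm $L$. The compatibility condition between $G$ and $U$ imposed in [12] is not needed below.

**Algorithm PC** ([12, Algorithm 2]).

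**Step 0.** Choose $u_1\in H$, $\sigma>0$, $\rho,\mu\in(0,1)$ and $\gamma\in(0,2)$.

**Step 1.** Set
$$v_n=P(u_n-\alpha_nFu_n),\qquad w_n=u_n-v_n, \tag{3.1}$$
where $\alpha_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which
$$\alpha_n\|Fw_n\|_G\le\mu\|w_n\|_G. \tag{3.2}$$

**Step 2.** Set
$$d_n=w_n-\alpha_nFw_n,\qquad \theta_n=\frac{\langle w_n,d_n\rangle_G+\alpha_n\|Uv_n\|^2}{\|d_n\|_G^2}, \tag{3.3}$$
$$u_{n+1}=P(u_n-\gamma\alpha_n\theta_nFv_n). \tag{3.4}$$

By Lemma 2.2, $w_n=0$ exactly when $u_n\in\Omega$. In that case the algorithm stops, and we extend the sequence constantly.

The first lemma is a quantitative form of the argument in [10, 12].

**Lemma 3.1.** *We have $\underline\alpha:=\min\{\sigma,\mu\rho/L\}\le\alpha_n\le\sigma$. There is $c_0>0$ such that*
$$\|u_{n+1}-r\|_G^2\le\|u_n-r\|_G^2-c_0\|Uu_n\|^2\qquad(r\in\Omega). \tag{3.5}$$
*Consequently $\sum_n\|Uu_n\|^2<\infty$ and $\min_{k\le n}\|Uu_k\|=o(n^{-1/2})$.*

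*Proof.* Every trial value at most $\mu/L$ passes (3.2), which gives the bounds on $\alpha_n$. Suppose that $w_n\ne0$. Since $d_n-\alpha_nFv_n\in N(v_n)$,
$$\begin{aligned}\alpha_n\langle Fv_n,u_{n+1}-r\rangle_G&\ge\langle d_n,u_{n+1}-v_n\rangle_G+\alpha_n\|Uv_n\|^2\\&=\langle d_n,u_{n+1}-u_n\rangle_G+\theta_n\|d_n\|_G^2.\end{aligned}$$
Lemma 2.2 and completion of a square now give
$$\begin{aligned}\|u_{n+1}-r\|_G^2&\le\|u_n-r\|_G^2-\|u_n-u_{n+1}\|_G^2-2\gamma\theta_n\alpha_n\langle Fv_n,u_{n+1}-r\rangle_G\\&\le\|u_n-r\|_G^2-\gamma(2-\gamma)\theta_n^2\|d_n\|_G^2.\end{aligned}$$
By (3.2),
$$\theta_n\|d_n\|_G\ge\frac{(1-\mu)\|w_n\|_G^2+\underline\alpha\|Uv_n\|^2}{(1+\mu)\|w_n\|_G}.$$
The right side dominates fixed positive multiples of both $\|w_n\|_G$ and $\|Uv_n\|$. Since $\|Uu_n\|\le\|Uv_n\|+\sqrt L\|w_n\|_G$, inequality (3.5) follows. Summing it proves square summability. The last assertion follows from $\sum_{n/2\le k\le n}\|Uu_k\|^2\to0$. □

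We first improve this bound when $U$ has rank one. In that case there is $e\in H$ with $\|e\|_G=1$ such that, for $\varphi(u)=\langle e,u\rangle_G$,
$$\|Uu\|=\sqrt L\,|\varphi(u)|,\qquad Fu=L\varphi(u)e.$$
For $u_n\in S\setminus\Omega$, write
$$\varphi_n=\varphi(u_n),\quad \kappa_n=\alpha_nL,\quad p_n=\frac{u_n-v_n}{\kappa_n\varphi_n},\quad a_n=\|p_n\|_G,\quad c_n=\frac{\langle e,p_n\rangle_G}{a_n}.$$

**Lemma 3.2.** *Let $U$ have rank one and let $u_n\in S\setminus\Omega$. Then $0<a_n\le c_n\le1$, the test (3.2) reads $\kappa_nc_n\le\mu$, and $\varphi(v_n)$ has the sign of $\varphi_n$. Moreover, $u_{n+1}=P(u_n-\lambda_n\varphi_ne)$, where*
$$\lambda_n=\frac{\gamma\eta_n}{a_n^2},\qquad \eta_n=\frac{(1-\kappa_nc_na_n)(1-2\kappa_nc_na_n+\kappa_na_n^2)}{1-2\kappa_nc_n^2+\kappa_n^2c_n^2}, \tag{3.6}$$
*and*
$$1-\mu^2\le1-\kappa_n^2c_n^2\le\eta_n\le\Big(1+\frac{c_n-a_n}{1-\mu}\Big)^2. \tag{3.7}$$

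*Proof.* We drop the index and write $\varphi$ for $\varphi_n$. Testing $\kappa\varphi(p-e)\in N(v)$ at $u\in S$ gives $\|p\|_G^2\le\langle e,p\rangle_G$, so $a\le c$. Also,
$$\alpha\|Fw\|_G=\kappa c\|w\|_G,\qquad \langle e,v\rangle_G=(1-\kappa ca)\varphi,\qquad d=\kappa\varphi(p-\kappa ca\,e).$$
The first two identities give the assertions about the test and the sign. Substitution in (3.3) yields
$$\theta=\frac{1-2\kappa ca+\kappa a^2}{\kappa a^2(1-2\kappa c^2+\kappa^2c^2)}.$$
Since $\lambda=\gamma\kappa\theta(1-\kappa ca)$, this proves (3.6).

Put $T=1-\kappa c^2\ge1-\mu$. The two factors in the numerator of $\eta$ are $T+\kappa c(c-a)$ and $T+\kappa(c-a)^2$. Both lie in $[T,T+c-a]$. The denominator $W$ satisfies
$$W=T^2+\kappa^2c^2(1-c^2)\ge T^2,\qquad T^2-(1-\kappa^2c^2)W=(\kappa c^2-\kappa^2c^2)^2\ge0.$$
These estimates give (3.7). □

Define $g_n=(u_n-u_{n+1})/(\lambda_n\varphi_n)$ and $\varepsilon_n=\operatorname{sign}\varphi_n$. Lemma 2.2 gives
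$$\varepsilon_n(p_n-e)\in N(v_n),\qquad \varepsilon_n(g_n-e)\in N(u_{n+1}). \tag{3.8}$$
Testing both inclusions at $u_n$, we obtain
$$\|p_n\|_G^2\le\langle e,p_n\rangle_G,\qquad \|g_n\|_G^2\le\langle e,g_n\rangle_G. \tag{3.9}$$
In particular, both vectors have $G$-norm at most one. By the definition of $g_n$,
$$\frac{\varphi_{n+1}}{\varphi_n}=1-\gamma\eta_n\frac{\langle e,g_n\rangle_G}{a_n^2}. \tag{3.10}$$

**Theorem 3.3.** *Suppose that $\Omega\neq\emptyset$ and $U$ has rank one. For every preconditioner and every $u_1\in H$, Algorithm PC satisfies*
$$\limsup_{n\to\infty}\|Uu_n\|^{1/n}\le\Lambda(\gamma,\mu).$$
*If, in addition, $u_1\in S$ and $S$ lies in a closed half-space bounded by $\ker U$, then*
$$\|Uu_{n+1}\|\le\sqrt L\,\operatorname{dist}_G(u_1,\Omega)\,q\big(\gamma(1-\mu^2)\big)^n\qquad(n\ge1). \tag{3.11}$$

*Proof.* Since $u_2\in S$, we may assume that $u_1\in S$. For the asymptotic assertion we may also assume that the algorithm never stops.

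**Case 1: the sign of $\varphi_n$ is eventually constant.** Discarding initial terms and replacing $e$ by $-e$ if necessary, we assume that all $\varphi_n>0$. Put $g_0=e$, $s_n=\|g_{n-1}\|_G$ and $R=\operatorname{dist}_G(u_1,\Omega)$. Since $g_{n-1}-e\in N(u_n)$,
$$\langle e,u_n-r\rangle_G\le\langle g_{n-1},u_n-r\rangle_G\le s_n\|u_n-r\|_G\qquad(r\in S).$$
Take for $r$, in turn, the point $v_n$, the point $u_{n+1}$, and the solution nearest to $u_1$. Together with (3.9) and (3.5), this gives
$$a_n\le c_n\le s_n,\qquad s_{n+1}\le s_n,\qquad \varphi_n\le Rs_n. \tag{3.12}$$
Thus $s_n>0$, and (3.9) and (3.10) imply
$$\frac{\varphi_{n+1}}{\varphi_n}+\gamma\eta_n\Big(\frac{s_{n+1}}{s_n}\Big)^2\le1. \tag{3.13}$$

Under the hypotheses of (3.11), no terms need to be discarded, and these inequalities hold until the algorithm stops. Lemma 2.3 with $s_1=1$ and $\beta=\gamma(1-\mu^2)$ proves (3.11).

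If $s_n$ has a positive limit, then (3.7) and (3.13) give
$$\limsup_{n\to\infty}\varphi_{n+1}/\varphi_n\le1-\gamma(1-\mu^2).$$
Otherwise $s_n\to0$, and $\eta_n\ge1-(\sigma Ls_n)^2\to1$. For each $\beta\in(0,\gamma)$, Lemma 2.3 then applies from some index onward. Letting $\beta\uparrow\gamma$ gives $\limsup\varphi_n^{1/n}\le q(\gamma)$.

**Case 2: both signs occur infinitely often.** We show that the steps become asymptotically parallel to one fixed vector.

Fix $r_+,r_-\in S$ with $\varphi(r_+)>0>\varphi(r_-)$. The sequence $u_n$ is bounded by (3.5). So is $v_n$, because $\|u_n-v_n\|_G\le\sigma L|\varphi_n|$. If $\varphi_n>0$, then (3.8) gives
$$|\varphi(r_-)|\le\langle e,v_n-r_-\rangle_G\le a_n\|v_n-r_-\|_G.$$
The same argument with $r_+$ applies if $\varphi_n<0$. Hence $\inf a_n>0$, and Lemma 3.2 shows that $\lambda_n\asymp1$.

The segment from $u_n$ to the point $r_\pm$ of opposite sign meets $\Omega$. It follows that, for a constant $M$,
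$$|\varphi_n|\le\operatorname{dist}_G(u_n,\Omega)\le M|\varphi_n|.$$
By (3.5), this distance contracts at each step by a fixed factor less than one. Therefore
$$\sup_n\sum_{k\ge n}|\varphi_k/\varphi_n|<\infty.$$
In particular, $u_n$ and $v_n$ converge in norm to a common point $\bar u\in\Omega$, and the vectors
$$b_n:=\frac{u_n-\bar u}{\varphi_n}=\sum_{k\ge n}\lambda_k\frac{\varphi_k}{\varphi_n}g_k \tag{3.14}$$
are bounded and satisfy $\langle e,b_n\rangle_G=1$.

Let $K$ be the closed convex cone generated by $S-\bar u$. For every $\xi\in K$,
$$\limsup_n\varepsilon_n\langle g_n-e,\xi\rangle_G\le0,\qquad \limsup_n\varepsilon_n\langle p_n-e,\xi\rangle_G\le0. \tag{3.15}$$
For $\xi\in S-\bar u$ this follows from (3.8) and norm convergence. It extends to $K$ by scaling and density, since $g_n$ and $p_n$ are bounded.

Let $b_+$ and $b_-$ be any weak cluster points of $b_n$ along indices with $\varphi_n>0$ and $\varphi_n<0$, respectively. Since $K$ is weakly closed, $b_+\in K$ and $-b_-\in K$. Thus $\xi=b_+-b_-$ belongs to $K$, and $\langle e,\xi\rangle_G=0$. By (3.14),
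$$\varepsilon_n\langle b_n,\xi\rangle_G=\sum_{k\ge n}\lambda_k\frac{|\varphi_k|}{|\varphi_n|}\,\varepsilon_k\langle g_k-e,\xi\rangle_G.$$
The positive weights have bounded sums, so (3.15) shows that the upper limit is nonpositive. Hence $\langle b_+,\xi\rangle_G\le0\le\langle b_-,\xi\rangle_G$, which forces $\xi=0$.

As the two cluster points were arbitrary, $b_n$ converges weakly to a vector $b$ with $\pm b\in K$ and $\langle e,b\rangle_G=1$. Put $\bar g=b/\|b\|_G^2$ and $s=\|\bar g\|_G>0$. Applying (3.15) to $\pm\bar g$ gives
$$\langle e,\bar g\rangle_G=s^2,\qquad \langle g_n,\bar g\rangle_G\to s^2,\qquad \langle p_n,\bar g\rangle_G\to s^2. \tag{3.16}$$

We have $\lambda_ng_n=b_n-(\varphi_{n+1}/\varphi_n)b_{n+1}$, with a bounded ratio $\varphi_{n+1}/\varphi_n$. Since $e-\bar g$ is $G$-orthogonal to $b$, it follows that $\langle g_n,e-\bar g\rangle_G\to0$. By (3.9) and (3.16),
$$\|g_n-\bar g\|_G^2\le\langle e,g_n\rangle_G-2\langle g_n,\bar g\rangle_G+s^2\to0.$$

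Next, test the second inclusion in (3.8) at $v_n$. Since $v_n-u_{n+1}=\varphi_n(\lambda_ng_n-\kappa_np_n)$, we get
$$\kappa_n\langle e-g_n,p_n\rangle_G\le\lambda_n\langle e-g_n,g_n\rangle_G\to0.$$
As $\kappa_n\ge\underline\alpha L$, this gives $\limsup\langle e,p_n\rangle_G\le s^2$. Expanding $\|p_n-\bar g\|_G^2$ as above shows that $p_n\to\bar g$. Consequently $a_n\to s$ and $c_n\to s$.

Now (3.7) gives $\limsup\eta_n\le1$, and (3.10) becomes
$$\varphi_{n+1}/\varphi_n=1-\gamma\eta_n+o(1).$$
Every cluster value of this ratio lies in $[1-\gamma,\,1-\gamma(1-\mu^2)]$, and so has modulus at most $\Lambda(\gamma,\mu)$. This completes the proof. □

All three terms in (1.2) are realized by actual orbits.

**Theorem 3.4.** *Let $\dim H_1\ge2$ and $H_3=\mathbb R$. For every preconditioner on $H_1\times H_2$ and all parameters of Algorithm PC, there are a consistent SEP with $\operatorname{rank}U=1$ and a starting point in $S$ such that*
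$$\lim_{n\to\infty}\|Uu_n\|^{1/n}=\Lambda(\gamma,\mu).$$
*The set $S$ can be chosen inside a plane.*

*Proof.* Choose $G$-orthonormal vectors $e',e\in H_1\times\{0\}$. Define $Uu=\sigma^{-1/2}\langle e,u\rangle_G$, with $A=U(\cdot,0)$ and $B=-U(0,\cdot)$. Every nonempty closed convex subset of $\operatorname{span}\{e',e\}$ has the form $C\times\{0\}$ and can serve as $S$. Here $L=1/\sigma$, so the first trial value of $\kappa_n$ is $1$.

If $S=\mathbb Re$, then $p_n=g_n=e$ and $\eta_n=1$. Thus $\varphi_{n+1}=(1-\gamma)\varphi_n$.

If $S=\mathbb Rt$ with $t=\sqrt{1-\mu^2}\,e'+\mu e$, then $p_n=g_n=\mu t$ and $a_n=c_n=\mu$. The first trial is accepted and $\eta_n=1-\mu^2$. Thus $\varphi_{n+1}=(1-\gamma(1-\mu^2))\varphi_n$.

It remains to realize $q=q(\gamma)$. We place each iterate just before a corner of a convex polygonal arc. Prescribe
$$s_n=q^n,\qquad \varphi_n=\frac{q^n}{n^2},\qquad \lambda_n=\gamma\frac{1-s_n^2}{s_n^2},\qquad t_n=\sqrt{1-s_n^2}\,e'+s_ne,$$
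and put $k_n=\langle t_n,t_{n+1}\rangle_G$, so that $k_n\to1$. Define $\delta_n$ and $\ell_n$ by
$$\delta_ns_n+\ell_ns_{n+1}=\varphi_n-\varphi_{n+1},\qquad k_n\delta_n+\ell_n=\lambda_n\varphi_ns_{n+1}. \tag{3.17}$$
Using $\gamma q^2=1-q$, we find
$$(1-qk_n)\delta_n=q\big(n^{-2}-(n+1)^{-2}\big)+\gamma q^{2n+2}n^{-2}.$$
Hence $\delta_n\sim\frac{2q}{1-q}n^{-3}$ and $\ell_n\sim\gamma qn^{-2}$. Choose $n_0$ so that, for $n\ge n_0$,
$$s_n\le\mu,\qquad \delta_n\ge\varphi_ns_n,\qquad \ell_n>0,\qquad \lambda_n\ge1.$$
For these indices set
$$u_n=\sum_{j\ge n}(\delta_jt_j+\ell_jt_{j+1}).$$
The first equation in (3.17) gives $\langle e,u_n\rangle_G=\varphi_n$.

Join $u_n$ to $u_{n+1}$ by the successive displacements $-\delta_nt_n$ and $-\ell_nt_{n+1}$, and add the endpoint $0$. The slopes decrease toward $0$, so this arc is the graph of a continuous convex function over a compact interval of the $e'$-axis. Let $S$ be its epigraph. Then $\Omega=\{0\}$. At a point of a segment with direction $t_j$, every vector of the plane that is $G$-orthogonal to $t_j$ and has negative $e$-component is normal to $S$.

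At $u_n$, the first trial therefore gives $v_n=u_n-\varphi_ns_nt_n$, which lies on the arc because $\varphi_ns_n\le\delta_n$. Thus $a_n=c_n=s_n\le\mu$. The trial is accepted, and (3.6) produces the prescribed $\lambda_n$.

By (3.17), the vector
$$u_n-\lambda_n\varphi_ne-u_{n+1}=\delta_nt_n+\ell_nt_{n+1}-\lambda_n\varphi_ne$$
is $G$-orthogonal to $t_{n+1}$. Its $e$-component is $(1-\lambda_n)\varphi_n-\varphi_{n+1}<0$. Hence $P(u_n-\lambda_n\varphi_ne)=u_{n+1}$.

So $(u_n)_{n\ge n_0}$ is an orbit of Algorithm PC with $\|Uu_n\|=\sigma^{-1/2}q^n/n^2$. One of the three examples has factor $\Lambda(\gamma,\mu)$. □

In the last example, $\operatorname{dist}_G(u_n,\Omega)\sim\gamma q/n$. The residual in Theorem 3.3 therefore cannot be replaced by the distance to the solution set.

**Corollary 3.5.** *The smallest worst-case factor in rank one is the real root $q_*=0.5436\ldots$ of $q^3+q^2+q=1$. It is attained exactly when $\gamma=1+q_*$ and $\mu\le\sqrt{1-q_*^2}=0.8392\ldots$.*

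*Proof.* The function $q(\gamma)$ decreases strictly, $\gamma-1$ increases strictly, and they meet at $\gamma=1+q_*$. Since $1-q(\gamma)=\gamma q(\gamma)^2$, the middle term of (1.2) is at most $q(\gamma)$ exactly when $\mu^2\le1-q(\gamma)^2$. □

We now turn to higher rank. From here on, $x,y,z$ denote real coordinates. Let $H_3$ be any real Hilbert space of dimension at least two, with $\mathbb R^2$ regarded as a subspace. Take
$$H_1=\mathbb R^3,\qquad H_2=H_3,\qquad A(x,y,z)=(y,z),\qquad B=I,\qquad Q=\{0\}.$$
With $h_1(x)=(1-x)h(x)$, let
$$C=\{(x,y,z):\ 0\le x\le\tfrac13,\ \ y\ge h(x),\ \ y\ge h_1(x)+|z|\}. \tag{3.18}$$
Since $h''=(1-2x)h/x^4$ and $h_1''=(1-3x)h/x^4$, the set $C$ is closed and convex. The operator $U$ maps onto $H_3$, and $\Omega=\{0\}$. The floor $y=h(x)$ meets the two walls along the edges
$$E_\pm(x)=(x,\ h(x),\ \pm xh(x)).$$

Let $G$ be any preconditioner on $H$, and let $G_0$ be its compression to $\mathbb R^3$. Identify $S$ with $C$, and let $N_C$ denote the Euclidean normal cone. For $u,v,u'\in C$ and $t>0$, Lemma 2.2 says that
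$$u'=P(u-tFv)\iff G_0(u-u')-tA^*Av\in N_C(u'). \tag{3.19}$$
In that case, nonexpansiveness also gives $\|u-u'\|_G\le t\sqrt L\|Av\|$.

To measure progress along the edges, put
$$X(u)=\frac{\langle G_0u,e_1\rangle}{\langle G_0e_1,e_1\rangle},\qquad e_1=(1,0,0).$$
Then $X(E_\pm(x))=x+O(h(x))$. In the next lemma, asymptotic notation refers to $x\downarrow0$, with constants depending only on $G$ and the parameters.

**Lemma 3.6.** *There is $x_*>0$ with the following property. Let $u=E_\pm(x)$ with $0<x\le x_*$, and let $\alpha\in[\underline\alpha,\sigma]$ pass (3.2) at $u$. The point $u^+$ computed from (3.1), (3.3) and (3.4) with this $\alpha$ satisfies*
$$u^+=E_\mp(x^+),\qquad 0<x^+=x+O(h(x)),\qquad X(u)-X(u^+)\asymp\frac{h(x)^2}{x^4}. \tag{3.20}$$
*Both constraints active at $u^+$ have strictly positive multipliers in the projection (3.4).*

*Proof.* We treat $u=(x,y,z)$ with $y=h(x)$ and $z=xy$. The other edge is handled by reversing the signs of third coordinates.

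If $|x'-x|\le y/x^3$, then $1/x'-1/x=O(y/x^5)=o(1)$. Consequently,
$$h(x')=y+O(y^2/x^5),\qquad h_1(x')=y-z+O(y^2/x^5),\qquad h'(x')\asymp h_1'(x')\asymp y/x^2.$$
Thus there is $\Delta\ge0$ with $y\Delta=o(z^2)$ such that every $(x',y',z')\in C$ in this range satisfies
$$y'\ge y-\Delta,\qquad y'+z'\ge y-z-\Delta. \tag{3.21}$$

*The trial step.* Write $v=(x_v,y_v,z_v)$ and $w=u-v=(x_w,y_w,z_w)$. Since $\|w\|=O(y)$, (3.21) applies to $v$. It gives $y_v\asymp y$ and $y_w\le\Delta$.

Test the inclusion $G_0w-\alpha(0,y,z)\in N_C(v)$ at $u$. We obtain
$$\|w\|_G^2\le\alpha(yy_w+zz_w)\le o(z^2)+O(z\|w\|), \tag{3.22}$$
so $\|w\|=O(z)$. Testing it at $(x,y,0)\in C$ gives
$$\alpha z^2\le z\langle G_0w,(0,0,1)\rangle+\alpha(yy_w+zz_w)-\|w\|_G^2\le O(z\|w\|)+o(z^2).$$
Hence $\|w\|\asymp z$.

The test (3.2) implies $\alpha\|Aw\|^2\le\mu\|w\|_G^2$. Combining this with the first inequality in (3.22), we get
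$$\alpha(y_vy_w+z_vz_w)\ge(1-\mu)\|w\|_G^2.$$
Since $y_vy_w\le o(z^2)$, the product $z_vz_w$ is at least a positive multiple of $z^2$. As $z_v+z_w=z>0$, it follows that $0<z_v<z$ and $z_v\asymp z$.

By (3.2) we also have $\|d\|_G\asymp\|w\|_G\asymp z$ and $0\le\langle w,d\rangle_G=O(z^2)$. Since $\|Uv\|\asymp y$, formula (3.3) yields
$$t:=\gamma\alpha\theta\asymp y^2/z^2=x^{-2}.$$

*The corrective step.* Write $u^+=(x^+,y^+,z^+)$. Nonexpansiveness gives $\|u-u^+\|=O(y/x^2)$, so (3.21) applies to $u^+$ and $0<x^+<1/3$. Since $0<z_v<y_v$,
$$\langle Av,Au^+\rangle=(y_v-z_v)y^++z_v(y^++z^+)\ge y_vy-z_vz-y_v\Delta.$$
Testing (3.19) at $u$ now improves the bound on the displacement:
$$\|u-u^+\|_G^2\le t\langle Av,Au-Au^+\rangle\le t(2z_vz+y_v\Delta)=O(y^2).$$

The constraints in (3.18) satisfy Slater's condition. By (3.19), there are multipliers $\nu_0,\nu_+,\nu_-\ge0$, vanishing on inactive constraints, such that
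$$\begin{aligned}G_0(u-u^+)={}&t(0,y_v,z_v)+\nu_0\big(h'(x^+),-1,0\big)\\&+\nu_+\big(h_1'(x^+),-1,1\big)+\nu_-\big(h_1'(x^+),-1,-1\big).\end{aligned} \tag{3.23}$$

The third coordinate gives $\nu_--\nu_+=tz_v+O(y)\asymp y/x$. Thus $\nu_->0$, and $z^+=h_1(x^+)-y^+<0$. The opposite wall is therefore inactive, so $\nu_+=0$ and $\nu_-\asymp y/x$.

The second coordinate gives $\nu_0=ty_v-\nu_-+O(y)\asymp y/x^2$. Hence the floor is active too, and $u^+=E_-(x^+)$.

Finally, the first coordinate gives
$$X(u)-X(u^+)\asymp(\nu_0+\nu_-)\,y/x^2\asymp y^2/x^4.\qquad\square$$

**Theorem 3.7.** *Consider the SEP defined by (3.18), for which $\operatorname{rank}U=\dim H_3\ge2$. For every preconditioner $G$ and all $\sigma>0$, $\rho,\mu\in(0,1)$ and $\gamma\in(0,2)$, there is a nonempty open set $V\subset H$, whose closure contains the solution, such that every orbit of Algorithm PC starting in $V$ satisfies*
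$$\|Uu_n\|\asymp\frac{1}{\sqrt n\,(\ln n)^3}\qquad(n\ge2).$$
*The implied constants may depend on $G$, the parameters and $u_1$.*

*Proof.* Decrease $x_*$ so that $x^+\le2x$ in Lemma 3.6 and
$$x/2\le X(E_\pm(x))\le2x\qquad(0<x\le2x_*).$$

Suppose that $u_2=E_\pm(x_2)$ with $0<x_2<x_*/4$. By induction, all later iterates lie on the edges with $0<x_n\le x_*$. Indeed, as long as Lemma 3.6 applies, $X_n=X(u_n)$ decreases, and
$$x_{n+1}\le2X_{n+1}\le2X_2\le4x_2<x_*.$$
Since $X_n=x_n+O(h(x_n))$, we have $h(X_n)\asymp h(x_n)\asymp\|Uu_n\|$. Thus (3.20) and Lemma 2.4 with $k=4$ give the stated rate.

It remains to show that this assumption on $u_2$ holds for all $u_1$ near any point $u=E_\pm(x)$ with $0<x<x_*/8$. Suppose that it fails along a sequence of starting points tending to $u$. The line search has only finitely many possible outcomes, so we may assume that they all use the same $\alpha$. By continuity, this $\alpha$ passes (3.2) at $u$, and Lemma 3.6 applies to it.

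Since $d\neq0$ at $u$, formulas (3.1), (3.3) and (3.4) with this fixed $\alpha$ are continuous there. The second iterates therefore converge to $u^+=E_\mp(x^+)$, where $0<x^+<x_*/4$. The $\mathbb R^3$-components of $G(u_1-u_2)-\gamma\alpha\theta_1U^*Uv_1$ belong to $N_C(u_2)$. They converge to a strictly positive combination of the two linearly independent constraint gradients active at $u^+$.

Only those two constraints can be active near $u^+$. If one were inactive along a subsequence, the limiting normal would be a multiple of the other gradient, which is impossible. The second iterates thus eventually lie on the edge, with $0<x_2<x_*/4$. This is a contradiction. We take $V$ to be the union of the resulting open neighborhoods. □

## 4. Numerical values and a comparison

Table 1 evaluates the formula (1.2). By Theorems 3.3 and 3.4, the factors do not depend on $G$, $\sigma$ or $\rho$.

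**Table 1.** The worst-case residual factor in rank one, rounded to three decimals.

| | $\gamma=0.5$ | $\gamma=1$ | $\gamma=1.5$ | $\gamma=1+q_*$ | $\gamma=1.8$ |
|---|---|---|---|---|---|
| $\mu=0.5$ | 0.732 | 0.618 | 0.549 | 0.544 | 0.800 |
| $\mu=0.9$ | 0.905 | 0.810 | 0.715 | 0.707 | 0.800 |

The entry $0.618$ is the reciprocal of the golden ratio.

The other method of Guo et al. [12, Algorithm 1] has no such guarantee. It takes the two steps
$$v_n=P(u_n-\gamma_nFu_n),\qquad u_{n+1}=P(v_n-\tau_nFv_n),\qquad \tau_n=\frac{\beta_n\|Uv_n\|^2}{2\|Fv_n\|_G^2}.$$
Here $0<\beta_n<4$, and backtracking keeps $\gamma_n$ in a compact subinterval of $(0,\infty)$. In rank one, $\tau_n=\beta_n/(2L)$ is bounded. The familiar slowdown at a tangency (compare [4]) therefore persists.

**Proposition 4.1.** *Let $C=\{(x,y):0\le x\le\frac13,\ y\ge h(x)\}$, $A(x,y)=y$, $H_2=H_3=\mathbb R$, $B=I$ and $Q=\{0\}$. Fix any preconditioner and parameters, and start at $(x,h(x))\in C$ with $x>0$ sufficiently small. Then Algorithm 1 of [12] satisfies $\|Uu_n\|\asymp n^{-1/2}(\ln n)^{-2}$, whereas Algorithm PC satisfies (3.11).*

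*Proof.* The assertion about Algorithm PC follows from Theorem 3.3. For the other method, define $G_0$ and $X$ as before, now on $\mathbb R^2$. Consider a step $u^+=P(u-tFu)$ from $u=(x,y)$, with $y=h(x)$ and bounded $t>0$. The projection inequality and convexity of $h$ give
$$\|u-u^+\|_G^2\le ty(y-y^+)\le ty\,h'(x)(x-x^+).$$
Hence $\|u-u^+\|=O(ty^2/x^2)$. For small $x$, the optimality condition is
$$G_0(u-u^+)=t(0,y)+\nu\big(h'(x^+),-1\big).$$
Its second coordinate gives $\nu\asymp ty$, so $u^+$ stays on the graph of $h$. Its first coordinate gives $X(u)-X(u^+)\asymp ty^2/x^2$.

As in Theorem 3.7, the decrease of $X$ keeps the orbit in the region where these estimates hold. Adding the two steps gives $X_n-X_{n+1}\asymp h(X_n)^2/X_n^2$. Lemma 2.4 with $k=2$ completes the proof. □

## 5. Conclusion

For consistent split equality problems of rank one, the weak convergence theorem for the optimal-step algorithm can be supplemented by a linear residual rate with no regularity assumption. The exact worst-case factor is $\Lambda(\gamma,\mu)$, and its minimum is attained at the relaxation factor $\gamma=1.5436\ldots$. From rank two onward, a single problem shows that no fixed preconditioner and no choice of parameters can raise the guaranteed residual exponent above $1/2$. Preconditioners that vary with the iteration are outside the scope of these results.
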